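# A direct proof that split-cut proofs have exponential length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Dash's theorem that cutting-plane proofs with split cuts can require exponential length. For the clique–coloring inequalities on $n$ nodes with clique size $\lfloor n^{2/3}\rfloor$, every such proof of infeasibility has length $2^{\Omega(n^{1/3})}$, whatever its coefficients. The argument needs no mixed-integer rounding, no interpolation and no circuit lower bound. Besides the Farkas lemma it uses one counting lemma, proved by the pigeonhole principle. The bound extends to branch-and-cut proofs that branch on 0-1 variables.

**Key words.** cutting-plane proof, split cut, clique–coloring inequalities, bottleneck counting.

## 1 Introduction

A basic question about a class of cutting planes is how many of them are needed to certify that a system $S$ of linear inequalities has no integral solution. An inequality is a *split cut* for $S$ [5] if, for some integral vector $\alpha$ and integer $\beta$, it holds at all real solutions $w$ of $S$ with $\alpha^Tw\le\beta$ and at all those with $\alpha^Tw\ge\beta+1$. Gomory–Chvátal, lift-and-project, mixed-integer rounding (MIR) and Gomory mixed-integer cuts are all split cuts; see [7, 14]. A *split-cut refutation* of $S$ of *length* $L$ is a sequence of $L$ inequalities ending with $0\le-1$, each a split cut for $S$ together with its predecessors.

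Pudlák [15] proved that Gomory–Chvátal refutations of the clique–coloring inequalities have exponential length. Dash extended this to lift-and-project cuts [6] and then to split cuts [7]. The proof in [7] rewrites split cuts as MIR cuts, decomposes them over a product of polyhedra, and so converts a refutation into a monotone real circuit. It then quotes the lower bound $2^{\Omega((n/\log n)^{1/3})}$ for such circuits from [15], which builds on [1, 16]. The conversion can be shortened with the interpolation theorem of Filmus, Hrubeš and Lauria [10], and Jukna [13] gave a simpler method for bounding the circuits. That route still needs both an interpolation theorem and a circuit lower bound.

Here we replace both by one lemma about a single linear inequality (Lemma 4). For $n\ge512$ nodes and clique size $\lfloor n^{2/3}\rfloor$, we show that every split-cut refutation of the system in [7] has length at least
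$$2^{\lfloor n^{1/3}/8\rfloor}/(6n^2).$$
This is slightly stronger than the bound in [7], but our contribution is the short proof. Larger bounds for clique–coloring formulas are known through lifting theorems [9].

The plan is to go through the refutation and discard a few assignments at each line. This is the bottleneck counting of Haken [11] and Haken and Cook [12], also used in [13]. Sokolov [19] applied it directly to cutting-plane refutations of random formulas. Beame and Whitmeyer [3] and de Rezende et al. [8] adapted his argument to binary encodings of the pigeonhole and clique formulas. These three proofs are the closest to ours. They bound the number of discarded assignments by building a tree of candidate coverings at each node of a communication protocol. We need no such tree: we follow one shrinking family of assignments, and at each step look only at its member of least score.

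Section 2 reduces split cuts to inferences with two premises, and Section 3 describes the inequalities. Section 4 proves the lower bound. It ends with the branch-and-cut bound and the interpolation theorem of [7], neither of which the main proof uses.

## 2 Notation and Definitions

All inequalities are linear, with arbitrary real coefficients. An inequality *follows from* two *premises*, possibly equal, if it holds at every 0-1 point that satisfies both.

**Definition 1** *A* semantic refutation *of $S$ of length $L$ is a sequence of $L$ inequalities ending with $0\le-1$, each of which follows from two premises taken from $S$ or from earlier in the sequence.*

We use the Farkas lemma with Carathéodory's bound [17, Chapter 7]. It says that if $g^Tw\le h$ holds at all real solutions of a finite system in $N$ variables, then some non-negative combination of at most $N+1$ inequalities of the system is either $g^Tw\le h'$ with $h'\le h$, or $0\le -1$. In both cases the combination implies $g^Tw\le h$.

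**Lemma 2** *A split cut for a system $S$ in $N$ variables can be derived from $S$ by at most $2N+1$ inferences with two premises.*

**Proof** Apply the Farkas lemma to $S$ together with $\alpha^Tw\le\beta$, and drop this last inequality from the combination. What remains is a combination $B_1$ of at most $N+1$ inequalities of $S$ such that $B_1$ and $\alpha^Tw\le\beta$ imply the cut. Obtain $B_2$ from $\alpha^Tw\ge\beta+1$ in the same way. Every 0-1 point satisfies one side of the disjunction, so the cut follows from $B_1$ and $B_2$. Each $B_i$ is derived in at most $N$ inferences by adding one term at a time. ∎

The inequalities $B_1$ and $B_2$ are the base inequalities of [7].

## 3 Cliques and colorings

Let $2\le k\le n$, and let $V$ be a set of $n$ nodes. An *edge* is a pair $uv$ of distinct nodes. It is *inside* a set $U$ if $u,v\in U$. The system $CC(n,k)$ consists of the bounds $0\le x,y,z\le 1$ and the constraints
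$$\sum_{u\in V} x_u\ge k,\tag{1}$$
$$x_u+x_v\le 1+z_{uv}\quad\text{for every edge } uv,\tag{2}$$
$$\sum_{c=1}^{k-1}y_{uc}=1\quad\text{for every node } u,\tag{3}$$
$$y_{uc}+y_{vc}+z_{uv}\le 2\quad\text{for every edge } uv \text{ and } 1\le c\le k-1.\tag{4}$$
A 0-1 solution would be a graph $z$ with a $k$-clique and a proper $(k-1)$-coloring, so there is none. The system has $O(n^3)$ inequalities and $N=nk+\binom n2$ variables. Note that $2N+1\le 3n^2$.

We work with two kinds of *objects*.

- A *clique* is a set $K$ of $k$ nodes. Its edges are the edges inside $K$.
- A *coloring* is any map $\chi:V\to\{1,\dots,k-1\}$. Its edges are the edges $uv$ with $\chi(u)=\chi(v)$.

The *density* of a set of objects of one kind is its size divided by the total number of objects of that kind. The cliques containing $j\le k$ given nodes have density
$$\prod_{i=0}^{j-1}\frac{k-i}{n-i}\le (k/n)^j.\tag{5}$$
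The colorings having all $j$ edges of a given forest have density
$$(k-1)^{-j},\tag{6}$$
because once each tree is rooted, the colors of the $j$ non-root nodes are forced.

A *pair* consists of a clique $K$ and a coloring $\chi$, in either order. It determines a 0-1 point: $x$ and $z$ are the incidence vectors of the nodes and edges of $K$, and $y_{uc}=1$ exactly when $\chi(u)=c$. The pair *violates* an inequality if this point does. No pair violates (1)–(3) or the bounds. A pair violates (4) only if $uv$ is an edge of both objects.

Given an inequality $R$ of the form $a^Tx+b^Ty+f^Tz\le d_R$, define the *scores*
$$s_R(K)=a^Tx+f^Tz,\qquad s_R(\chi)=b^Ty.$$
Each score depends on one object only, and a pair violates $R$ exactly when its two scores add up to more than $d_R$.

## 4 Complexity of split-cut proofs

Let $r\ge1$ be an integer with $16r^2\le k\le n/(8r)$. Then
$$4r\cdot\frac kn\le\frac12\qquad\text{and}\qquad\binom{4r}{2}\cdot\frac1{k-1}\le\frac12.\tag{7}$$

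**Definition 3** *Let $\mathcal A$ be a set of objects, which may be of both kinds, and let $R$ be an inequality. A set $U$ of nodes is an $R$-guard of $P\in\mathcal A$ if every $Q\in\mathcal A$ for which $(P,Q)$ is a pair violating $R$ shares with $P$ an edge inside $U$.*

A guard remains a guard when other objects are removed from $\mathcal A$. The next lemma says that the bound on the size of guards can be halved by removing very few objects.

**Lemma 4** *Let $r$ be as above, and suppose that every member of $\mathcal A$ has an $R$-guard with at most $4r$ nodes. Call a member* wide *if it has no $R$-guard with at most $2r$ nodes. Then the wide objects of each kind have density at most $2^{-r}$.*

**Proof** We first prove the following statement.

> $(*)$ Let $\mathcal P$ be a non-empty set of wide objects of one kind. Let $H$ be a set of edges common to all of them, lying inside a set $U$ of at most $2r$ nodes. Then there is a set $W$ of at most $4r$ nodes such that every member of $\mathcal P$ has an edge inside $W$ that is not in $H$.

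Take $P_0\in\mathcal P$ of least score. As $U$ is not a guard of $P_0$, there is a $Q\in\mathcal A$ such that $(P_0,Q)$ violates $R$ and $Q$ shares no edge inside $U$ with $P_0$. In particular, $Q$ has no edge in $H$. Let $W$ be a guard of $Q$ with at most $4r$ nodes. Every $P\in\mathcal P$ scores at least as much as $P_0$, so $(P,Q)$ violates $R$. Hence $P$ and $Q$ share an edge inside $W$, and this edge is not in $H$. This proves $(*)$.

*Cliques.* Let the wide cliques have density $\delta>0$. We maintain a set $\mathcal P$ of wide cliques and a set $U$ of nodes contained in all of them, starting with all wide cliques and $U=\emptyset$. Apply $(*)$ with $H$ the set of all edges inside $U$. It shows that every member of $\mathcal P$ contains a node of $W\setminus U$. Some such node lies in at least a fraction $1/(4r)$ of $\mathcal P$. Add it to $U$, and keep only the members that contain it. After $r$ rounds we have $|U|=r$, and $\mathcal P$ has density at least $\delta/(4r)^r$. By (5) and (7),
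$$\delta\le(4r)^r(k/n)^r\le2^{-r}.$$

*Colorings.* Let the wide colorings have density $\delta>0$. We maintain a set $\mathcal P$ of wide colorings and a forest $F$ of edges common to all of them, starting with all wide colorings and $F=\emptyset$. While $|F|<r$, let $H$ consist of the edges whose ends are joined by a path in $F$. These edges are common to all members of $\mathcal P$ and cover at most $2r$ nodes. By $(*)$, some edge not in $H$ belongs to at least a fraction $1/\binom{4r}2$ of $\mathcal P$. Add it to $F$, which remains a forest, and keep only the members that have it. After $r$ rounds, (6) and (7) give
$$\delta\le\binom{4r}2^r(k-1)^{-r}\le2^{-r}.\qquad∎$$

**Theorem 5** *If $r\ge1$ is an integer and $16r^2\le k\le n/(8r)$, then every semantic refutation of $CC(n,k)$ has length at least $2^{r-1}$.*

**Proof** Start with $\mathcal A$ equal to the set of all objects, and go through the refutation in order. We maintain that every member of $\mathcal A$ has an $R$-guard with at most $2r$ nodes, for every $R$ in $CC(n,k)$ and every $R$ already passed. This holds at the start: $\{u,v\}$ is a guard for (4), and the empty set is a guard for the other inequalities of the system.

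Suppose that the next inequality $R$ follows from $R'$ and $R''$. A pair that violates $R$ violates $R'$ or $R''$. So the union of an $R'$-guard and an $R''$-guard of an object is an $R$-guard, and every member of $\mathcal A$ has an $R$-guard with at most $4r$ nodes. Remove the wide objects from $\mathcal A$. This restores the property, and by Lemma 4 it costs density at most $2^{-r}$ in each kind.

If the length is less than $2^{r-1}$, then more than half of the objects of each kind remain at the end. Take a remaining clique, and a guard $U$ of it for $0\le-1$ with $|U|\le 2r$. Every pair violates $0\le-1$, so every remaining coloring has an edge inside $U$. By (6) and (7), the colorings with such an edge have density at most $\binom{2r}2/(k-1)\le1/2$. This is a contradiction. ∎

**Corollary 6** *Let $n\ge512$, $k=\lfloor n^{2/3}\rfloor$ and $r=\lfloor n^{1/3}/8\rfloor$. Every split-cut refutation of $CC(n,k)$ has length at least $2^r/(6n^2)=2^{\Omega(n^{1/3})}$.*

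**Proof** We have $r\ge1$ and $16r^2\le n^{2/3}/4\le k\le n^{2/3}\le n/(8r)$. By Lemma 2, a split-cut refutation of length $L$ gives a semantic refutation of length at most $3n^2L$. Apply Theorem 5. ∎

This completes the proof of the main result of [7]. We now recover two companion results of that paper.

A *branch-and-cut refutation* is a binary tree of subproblems whose root starts with the given system. Each subproblem inherits the inequalities of its parent and may add split cuts. It then either has no real solution and is a leaf, or branches on a variable $w_j$, giving $w_j\le0$ to one child and $w_j\ge1$ to the other. We remove the branching by the standard lifting argument; compare [6, Lemma 5.7].

**Corollary 7** *For $n,k,r$ as in Corollary 6, a branch-and-cut refutation of $CC(n,k)$ with $s$ split cuts and $t$ branchings on 0-1 variables has $s+t+1\ge2^r/(8n^2)$.*

**Proof** At each of the $t+1$ leaves append $0\le-1$, which is vacuously a split cut. Expand all cuts by Lemma 2. For a subproblem $p$, let $\Delta_p(w)$ be the sum of a term $w_j$ for each branch $w_j\le0$, and a term $1-w_j$ for each branch $w_j\ge1$, on the path to $p$. Add $M\Delta_p(w)$ to the right-hand side of every inequality derived at $p$. Here $M$ is one constant, so large that each modified inequality holds at all 0-1 points where its $\Delta_p$ is at least 1.

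At a 0-1 point with $\Delta_p=0$, the branching inequalities on the path to $p$ hold, and the modified inequalities on that path agree with the originals. So each modified inequality follows from its modified premises, and branching inequalities are no longer needed as premises.

Each leaf now has the inequality $0\le-1+M\Delta_p$. For an internal $p$, this inequality follows from those of its two children, since at any 0-1 point one child has the same value of $\Delta$ as $p$. At the root it reads $0\le-1$. We obtain a semantic refutation of length at most $3n^2(s+t+1)+t\le4n^2(s+t+1)$, and Theorem 5 applies. ∎

A *monotone real circuit* has gates that compute non-decreasing functions of at most two real arguments. Although we did not need it, the circuit constructed in [7, Theorem 10] can be obtained from Lemma 2 by the argument of [10].

**Proposition 8** *For $2\le k\le n$, a split-cut refutation of $CC(n,k)$ of length $L$ yields a monotone real circuit with at most $3n^2L$ gates that outputs 1 on $n$-node graphs with a $k$-clique and 0 on $(k-1)$-colorable ones.*

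**Proof** Pass to a semantic refutation by Lemma 2. For each inequality $R$ we compute a number $g_R$ from the input graph $G$ such that

- $s_R(K)\le g_R$ for every $k$-clique $K$ of $G$, and
- $g_R\le d_R-s_R(\chi)$ for every proper $(k-1)$-coloring $\chi$ of $G$.

For (4), take the input bit of $uv$. For the other inequalities of the system, which no pair violates, take the constant $\max_K s_R(K)$. If $R$ follows from $R'$ and $R''$, use the gate
$$g_R=\max\{s_R(K): s_{R'}(K)\le g_{R'},\ s_{R''}(K)\le g_{R''}\}.$$
In both maxima $K$ ranges over all $k$-sets of nodes, and an empty maximum is a sufficiently negative constant. The gate is non-decreasing, and the first property is inherited from the premises. For the second, let $\chi$ be proper. Any $K$ in the maximum forms with $\chi$ a pair that satisfies $R'$ and $R''$, and hence $R$.

For the last inequality, $g_R\ge0$ if $G$ has a $k$-clique, and $g_R\le-1$ if $G$ is $(k-1)$-colorable. Compose the last gate with a threshold at 0, and absorb the constants into the gates that read them. ∎

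We close with the sources of the ingredients of Lemma 4. The least size of a guard is a version of the width measures in [3, 8, 19], and is related to the fences of [11, 12] and the finite limits of [13]. Counting cliques by nodes and colorings by forests is familiar from monotone circuit lower bounds; see [2, 4]. The device of taking the member of least value in a family with a common core also appears in Sheshadri's lower bound for Lovász–Schrijver proofs [18].
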